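# GaLore with Stale Subspaces: The Exact Dimension-Free Convergence Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient Low-Rank Projection (GaLore) saves optimizer memory by updating a weight matrix inside a leading singular subspace of its gradient, which is recomputed only every $T$ steps. Its original convergence theorem treats one fixed subspace and controls only the projected gradient. We prove that GaLore with subspace switching minimizes every $L$-smooth convex loss that has a minimizer, at a rate independent of the matrix dimensions, and we determine the exact worst-case exponent. With exact gradients and step size $1/L$, the error after $K$ subspaces is

$$O\Big(K^{-1/(3+\sqrt{2T+2})}\Big),$$

and no larger exponent is valid, for any $T$ and any rank. We also find the exact exponent for every step size $\eta\le 1/L$. It has order $(1+\eta LT)^{-1/2}$, so reusing a subspace for longer lowers the exponent even when the extra steps are not counted. For large $\eta LT$, this order persists even if the projection keeps half of all rows.

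## 1 Introduction

Optimizer states take up much of the memory needed to train a large language model. GaLore (Zhao et al., 2024) shrinks them by projecting the gradient of a weight matrix $W\in\mathbb R^{m\times n}$, $m\le n$, onto its top $r$ singular directions. Because an SVD is expensive, each projection is reused for $T$ steps, typically $T=200$.

The convergence theorem of Zhao et al. (2024, Theorem 3.8) concerns plain gradient steps with projections that never change. For gradients of the form $\frac1N\sum_i(A_i-B_iWC_i)$, and under a lower bound on the curvature inside the subspace, it shows that the projected gradient tends to zero. The loss may still be far from its minimum. Later work covers switching (He et al., 2025), with stationarity bounds that grow with $m/r$ and a prescribed period. These results do not say how fast the loss decreases for a given $T$, or whether any rate holds uniformly in the dimension.

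**Our approach.** We compare the decrease of the loss inside one subspace with the distance traveled there. Once a subspace is stale, the projected gradient is small, and the weights can drift far for little gain. The drift can lead away from the solution and slow down all later progress. One number $c=c(\eta L,T)$, defined by a minimization over $T$ scalars, measures this effect exactly.

We prove three results.

1. GaLore converges at rate $K^{-\gamma}$, where $\gamma=c/(2+c)$ and $K$ is the number of subspaces (Theorem 3.4). No curvature lower bound and no bound on the iterates is assumed.
2. This exponent is exact for every $\eta\le1/L$, every $T$ and every $r$ (Theorem 4.1).
3. For large $\eta LT$, the exponent has order $(\eta LT)^{-1/2}$ for every fixed pair $r\le m/2$ (Theorem 4.2).

| | Projections | Quantity controlled | Guarantee |
|---|---|---|---|
| Zhao et al. (2024) | fixed | projected gradient | linear, under a curvature condition |
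| He et al. (2025) | SVD, prescribed $T$ | mean squared gradient, nonconvex | $O((m/r)^{5/2}/\text{steps})$ |
| This paper | SVD, any $T$ | last-iterate loss, convex | $O(K^{-\gamma})$, dimension-free, $\gamma$ exact |

Like the original theorem, ours concern exact gradients and no momentum.

## 2 Related Works

**Convergence of low-rank training.** He et al. (2025) show that GaLore can fail under gradient noise. They prove stationarity bounds for a momentum version with exact or large-batch gradients, and for random projections. Lou et al. (2025) prove such bounds for a restarted subspace method. Error feedback (Robert et al., 2024) and residual correction (Yang et al., 2026) obtain guarantees by reusing the discarded part of the gradient. We study the update that discards it.

**Greedy approximation.** For $T=1$, GaLore is a gradient greedy algorithm over the dictionary of rank-$r$ matrices. In that case our upper bound is essentially Theorem 5.2 of Temlyakov (2012), the closest earlier result. We use his potential argument, which goes back to DeVore and Temlyakov (1996). Our contributions are the exact treatment of stale steps and the lower bounds. Klusowski and Siegel (2023) found the sharp exponent of matching pursuit, which has a quadratic loss and selects a new direction at every step. Greedy methods that also rescale the iterate can reach rate $1/K$ (Gao and Petrova, 2015).

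**Coordinate descent.** Standard $O(1/K)$ bounds for deterministic block methods use the radius of the initial sublevel set (Beck and Tetruashvili, 2013). That radius can be far larger than the initial distance to a solution, as Kamri et al. (2022) point out. Our bounds use the initial distance. The periodic orbit in Appendix A.4 resembles the quadratic example of Stich et al. (2017), on which greedy selection cycles through the coordinates.

## 3 Convergence of GaLore with Subspace Switching

### 3.1 Background

**The algorithm.** Let $\varphi:\mathbb R^{m\times n}\to\mathbb R$ be $L$-smooth, meaning that $\nabla\varphi$ is $L$-Lipschitz in the Frobenius norm. Let $W^*$ be a minimizer and write $G_t=-\nabla\varphi(W_t)$.

At each *refresh* $t=kT$, GaLore computes matrices $P_k$ and $Q_k$ of top $r$ left and right singular vectors of $G_{kT}$. During *period* $k$, that is, for $kT\le t<(k+1)T$, it sets

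$$W_{t+1}=W_t+\eta R_t,\qquad R_t=P_kP_k^\top G_tQ_kQ_k^\top\quad\text{or}\quad R_t=P_kP_k^\top G_t .$$

The first, *two-sided*, form is the one in the original theorem. The second, *one-sided*, form is the one used in practice. Our statements cover both unless we say otherwise. Throughout, $h:=\eta L\in(0,1]$.

**Norms.** Let $\|G\|_{(r)}=(\sum_{i\le r}\sigma_i(G)^2)^{1/2}$. Its dual $\|\cdot\|_{[r]}$ is the spectral $r$-support norm (McDonald et al., 2014). The dual lies between the Frobenius and nuclear norms, and equals the Frobenius norm on matrices of rank at most $r$. Splitting an SVD into groups of $r$ terms gives $\|X\|_{[r]}\le\sqrt{\lceil s/r\rceil}\,\|X\|_F$ when $X$ has rank $s$. We write

$$D=\|W_0-W^*\|_{[r]},\qquad \Delta_k=\varphi(W_{kT})-\varphi(W^*).$$

### 3.2 Efficiency of a Stale Subspace

Within one period, the norm of the projected gradient cannot grow, and it cannot shrink too quickly. We minimize the decrease per unit distance over all such histories.

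**Definition 3.1 (Efficiency).** A sequence $a_0,\dots,a_T$ is *admissible* if $a_0=1$ and $(1-h)a_t\le a_{t+1}\le a_t$ for $t<T$. Put

$$E(a)=\sum_{t<T}\Big[ha_ta_{t+1}+\tfrac12(a_t-a_{t+1})^2\Big],\qquad \Lambda(a)=h\sum_{t<T}a_t,$$

$$c(h,T)=\min_{a\text{ admissible}}\frac{E(a)}{\Lambda(a)},\qquad \gamma(h,T)=\frac{c(h,T)}{2+c(h,T)}.$$

**Lemma 3.2 (Progress in one subspace).** Let $\varphi$ be convex. Put $g_k=\|G_{kT}\|_{(r)}$ and $\ell_k=\|W_{(k+1)T}-W_{kT}\|_F$. Then

$$\Delta_k-\Delta_{k+1}\ge c(h,T)\,g_k\ell_k,\qquad \Delta_k-\Delta_{k+1}\ge\tfrac\eta2 g_k^2 .$$

**Lemma 3.3 (Value of the exponent).** For all $h$ and $T$,

$$\gamma(1,T)=\frac1{3+\sqrt{2T+2}},\qquad \max\{3,\,1+\sqrt{hT}\}\le\frac1{\gamma(h,T)}\le1+4\sqrt{1+2hT}.$$

### 3.3 Convergence across Subspaces

**Theorem 3.4 (Convergence of GaLore with switching projections).** Let $\varphi$ be convex and $L$-smooth with a minimizer $W^*$, and let $\gamma=\gamma(h,T)$. For all $m,n,r,T$ and $K$,

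$$\frac{\|G_{KT}\|_F^2}{2L}\le\Delta_K\le\frac{LD^2}{2}\Big(1+\frac{hK}{4\gamma}\Big)^{-\gamma}.$$

**Remarks.** The theorem controls the full gradient and the loss. If some optimal update $W^*-W_0$ has rank $O(r)$, as is assumed in low-rank fine-tuning, then $D$ is comparable to the Euclidean distance. Thus GaLore converges at a fixed rate however small $r/m$ is.

The proof also gives rates for some nonconvex losses and adaptive updates.

**Proposition 3.5 (Extensions).** Let $\varphi$ be $L$-smooth, and suppose that for some $\zeta>0$ and all $W$,

$$\zeta\,(\varphi(W)-\varphi(W^*))\le\langle\nabla\varphi(W),W-W^*\rangle. \tag{1}$$

Then

$$\Delta_K\le\frac{LD^2}2\Big(1+\frac{\nu\zeta^2hK}{4\gamma}\Big)^{-\gamma},\qquad \gamma=\frac{c\zeta}{2+c\zeta}, \tag{2}$$

in each of the following cases.

**(a)** The loss is convex, with $c=c(h,T)$ and $\nu=1$.

**(b)** Before it is projected back, each entry of $P_k^\top G_tQ_k$ (or $P_k^\top G_t$) is multiplied by an arbitrary, history-dependent factor in $[\nu,1]$, where $\nu>0$. Here $c=\frac12\sqrt{\nu/T}$.

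**(c)** Periods have arbitrary lengths, but the subspace is refreshed no later than the first time $\|R_t\|_F<\theta g_k$, where $0<\theta\le1$. Here $c=\theta/2$, $\nu=1$, and $\Delta_K$ is the error after $K$ periods.

For $\zeta\le1$, condition (1) is quasar-convexity (Hinder et al., 2020).

**Relation to the fixed-projection theorem.** Suppose $G=\frac1N\sum_i(A_i-B_iWC_i)$, with constant $A_i$ and constant positive semidefinite $B_i,C_i$. Then $\varphi$ is a convex quadratic. If it has a minimizer, (1) holds with $\zeta=2$, and (a) gives exponent $c/(1+c)$ even when every $B_i$ and $C_i$ is singular. When the coefficients depend on $W$, neither our hypotheses nor those of Zhao et al. imply the other.

## 4 The Cost of Stale Subspaces

### 4.1 The Exponent Is Exact

**Theorem 4.1 (Matching lower bound).** Fix $h\in(0,1]$, $T\ge1$, $r\ge1$ and $\epsilon>0$. For every sufficiently large $K$, there are a convex $L$-smooth loss with $m=n=O(r\log K)$ and a minimizer $W^*$ of rank $r$ such that GaLore started at $W_0=0$ satisfies

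$$\Delta_K\ge LD^2K^{-\gamma(h,T)-\epsilon}.$$

The implied constant depends only on $h,T,\epsilon$. At each of the $K$ refreshes, $\sigma_r(G_{kT})>\sigma_{r+1}(G_{kT})$, so tie-breaking plays no role.

By Theorems 3.4 and 4.1, the worst-case value of $\Delta_K/(LD^2)$ is $K^{-\gamma(h,T)+o(1)}$. The examples have logarithmic dimension. Hence the exponent cannot be improved even at the price of a prefactor polynomial in $m$ and $n$.

### 4.2 A Large Rank Does Not Remove the Cost

In Theorem 4.1 the ratio $r/m$ is small. The same order of dependence on $T$ appears already at $r=m/2$.

**Theorem 4.2 (Lower bound up to half rank).** There is an absolute constant $C$ with the following property. If $hT\ge16C^2$, there is $\kappa=\kappa(h,T)>0$ such that, for all $1\le r\le m/2$ and $K\ge2$, one-sided GaLore satisfies

$$\Delta_K\ge\kappa\,LD^2K^{-C/\sqrt{hT}}$$

for some convex $L$-smooth loss and some starting point with $D>0$. One can take $n=\max\{m,O(r\log K)\}$, and again no ties occur.

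So even if the prefactor may depend arbitrarily on $m$ and $r$, the best exponent valid for all $n$ has order $(hT)^{-1/2}$. The proof gives $C=3\cdot10^4$. It identifies the order in $hT$, but gives no useful numbers for practical periods.

### 4.3 Consequences for the Hyperparameters

With $\eta=1/L$, the exponent is $1/5$ for $T=1$, $1/7$ for $T=7$, and about $1/23$ for $T=200$. Up to constants it depends only on the product $\eta LT$. A fixed period therefore keeps the exponent bounded away from zero exactly when $\eta LT=O(1)$.

Adaptive switching is an alternative, and has been proposed with a different criterion by Miao et al. (2026). By Proposition 3.5(c), refreshing whenever the projected gradient has halved guarantees exponent $1/9$ on convex losses, however long the periods are.

## 5 Conclusion

GaLore with subspace switching has a dimension-free rate on smooth convex losses, and its exact worst-case exponent is $\gamma(\eta L,T)$. Several problems remain open: (1) the exact exponent for quadratic losses, since our hard instances are not quadratic; (2) the exact exponent at a fixed ratio $r/m$; and (3) the effect of momentum and gradient noise.

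## A Proofs

### A.1 Efficiency of a stale subspace

We use two standard inequalities for a convex $L$-smooth function $f$ (Nesterov, 2004, Theorem 2.1.5):

$$f(x)\ge f(y)+\langle\nabla f(y),x-y\rangle+\tfrac1{2L}\|\nabla f(x)-\nabla f(y)\|^2, \tag{3}$$

$$\|\nabla f(x)-\nabla f(y)\|^2\le L\langle\nabla f(x)-\nabla f(y),x-y\rangle. \tag{4}$$

For an admissible sequence, each summand of $E$ satisfies

$$\tfrac h2a_t^2\le ha_ta_{t+1}+\tfrac12(a_t-a_{t+1})^2\le ha_t^2. \tag{5}$$

Indeed, the middle expression increases from $h(1-h/2)a_t^2$ to $ha_t^2$ as $a_{t+1}$ runs over $[(1-h)a_t,a_t]$.

**Proof of Lemma 3.2.** Assume $g_k>0$, and count time from the start of the period. During the period, GaLore is gradient descent on the restriction of $\varphi$ to an affine subspace. This restriction is convex and $L$-smooth, and its gradient at $W_t$ is $-R_t$. Also $\|R_0\|_F=g_k$. Put $a_t=\|R_t\|_F/g_k$ for $0\le t\le T$, where $R_T$ uses the same projection as $R_0$.

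Inequality (4) rearranges to $\|R_{t+1}-(1-\frac h2)R_t\|_F\le\frac h2\|R_t\|_F$, so $a$ is admissible. By (3) and Cauchy–Schwarz,

$$\begin{aligned}
L(\varphi(W_t)-\varphi(W_{t+1}))&\ge\tfrac12\|R_t\|_F^2+\tfrac12\|R_{t+1}\|_F^2-(1-h)\langle R_t,R_{t+1}\rangle\\
&\ge g_k^2\big[ha_ta_{t+1}+\tfrac12(a_t-a_{t+1})^2\big].
\end{aligned}$$

Hence $\Delta_k-\Delta_{k+1}\ge g_k^2E(a)/L$, while $\ell_k\le g_k\Lambda(a)/L$. This proves the first claim. The second follows from (5) at $t=0$. ∎

**Proof of Lemma 3.3.** For $h=1$ and $x\in[0,1]$,

$$E(a)-x\Lambda(a)=\tfrac12-x+\sum_{t=1}^{T-1}(a_t^2-xa_t)+\tfrac12a_T^2\ge\tfrac12-x-\tfrac{T-1}4x^2 .$$

Equality holds for the admissible sequence $(1,x/2,\dots,x/2,0)$. So $c(1,T)$ is the positive root of the right side, namely $2/(2+\sqrt{2T+2})$. Since $1/\gamma=1+2/c$, the formula follows.

For general $h$ and admissible $a$, let $X=h\sum_{t<T}a_t^2$. From $a_t\ge(1-h)^t$ we get

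$$X\ge\tfrac12(1-e^{-2hT})\ge \frac{hT}{1+2hT}.$$

Now $E\ge X/2$ by (5), and $\Lambda\le\sqrt{hTX}$. Hence $c\ge1/(2\sqrt{1+2hT})$.

The constant sequence gives $c\le1$. If $hT\ge1$, take $a_t=\max\{(1-h)^t,(hT)^{-1/2}\}$. Then $E\le2$ by (5), and $\Lambda\ge\sqrt{hT}$. Thus $c\le\min\{1,2/\sqrt{hT}\}$ in all cases. ∎

### A.2 Convergence of GaLore

**Proof of Proposition 3.5 and Theorem 3.4.** Write $d_k=\Delta_k-\Delta_{k+1}$. We first show that in each case

$$d_k\ge c\,g_k\ell_k,\qquad d_k\ge\nu\eta g_k^2/2. \tag{6}$$

Case (a) is Lemma 3.2.

In case (b), let $\beta_t^2$ be the inner product of the compact gradient with its rescaled version. Step $t$ has length at most $\eta\beta_t$. By smoothness it lowers the loss by at least $\eta\beta_t^2/2$. With sums over the period, we have

$$d_k\ge\tfrac\eta2\sum\beta_t^2,\qquad \nu g_k^2\le\sum\beta_t^2,\qquad \ell_k^2\le\eta^2T\sum\beta_t^2,$$

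which give (6).

In case (c), $d_k\ge\frac\eta2\sum\|R_t\|_F^2$, and every step taken has $\|R_t\|_F\ge\theta g_k$. This gives (6) again.

We now apply the potential argument of Temlyakov (2012). We may assume $\Delta_K>0$. Let $B_k=D+\sum_{i<k}\ell_i$. The displacement in a period has rank at most $r$, so $B_k$ bounds the $[r]$-distance to $W^*$ at refresh $k$. By (1), $\zeta\Delta_k\le g_kB_k$. Therefore

$$\Delta_{k+1}\le\Delta_k\Big(1-c\zeta\frac{\ell_k}{B_k}\Big)\le\Delta_k\Big(1+\frac{\ell_k}{B_k}\Big)^{-c\zeta},$$

so $\Delta_kB_k^{c\zeta}$ is nonincreasing.

Put $u_k=2\Delta_k/(LD^2)$. Smoothness gives $u_0\le1$, and hence $B_k\le Du_k^{-1/(c\zeta)}$. The second inequality in (6) now yields

$$u_{k+1}\le u_k\Big(1-\frac{\nu\zeta^2h}{4}u_k^{1/\gamma}\Big).$$

Since $(1-x)^{-1/\gamma}\ge1+x/\gamma$ for $0\le x<1$, the quantity $u_k^{-1/\gamma}$ grows by at least $\nu\zeta^2h/(4\gamma)$ per period. This proves (2).

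Theorem 3.4 is case (a) with $\zeta=1$. Its left inequality follows by comparing $\varphi(W^*)$ with the value after a full gradient step of size $1/L$. ∎

### A.3 A smoothed maximum

For the lower bounds we scale the loss so that $L=1$ and $\eta=h$. Both constructions glue convex pieces together as follows. For $\omega>0$, let

$$M_\omega(a,b)=\max_{0\le\lambda\le1}\big[(1-\lambda)a+\lambda b+\omega\lambda(1-\lambda)\big].$$

This function is convex, nondecreasing in each argument, and at least $\max\{a,b\}$. Its gradient is $(1-\lambda,\lambda)$, where $\lambda$ is $(b-a+\omega)/(2\omega)$ clipped to $[0,1]$. If $\lambda>0$ then $M_\omega<b+\omega$, and if $\lambda<1$ then $M_\omega<a+\omega$.

Given *pieces* $f_1,\dots,f_J$ and *widths* $\omega_1,\dots,\omega_J$, define

$$f_{J+1}=F_{J+1}=0,\qquad F_j=M_{\omega_j}(f_j,F_{j+1}),\qquad F=F_1 .$$

The chain rule writes $\nabla F$ as a convex combination of $\nabla f_1,\dots,\nabla f_{J+1}$. A piece is *active* at a point if its weight there is positive.

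**Lemma A.1.** Let the pieces be convex and $L_0$-smooth, with $\|\nabla f_j\|\le\Gamma_j$ and $\Gamma_1\ge\dots\ge\Gamma_J$.

**(a)** $F$ is convex and $(L_0+\sum_j2\Gamma_j^2/\omega_j)$-smooth, and $F\ge\max_{j\le J+1}f_j\ge0$. It vanishes wherever $f_j\le-\omega_j$ for all $j\le J$.

**(b)** Piece $i$ is inactive if $f_i\le f_l-\omega_i$ for some $l>i$. It is also inactive if $f_i\le f_l-\sum_{k=l}^J\omega_k$ for some $l<i$.

**(c)** If all pieces other than $j$ and $j+1$ are inactive, the weight of piece $j+1$ is $(f_{j+1}-f_j+\omega_j)/(2\omega_j)$ clipped to $[0,1]$.

**Proof.** (a) We have $\nabla F_j=(1-\lambda)\nabla f_j+\lambda\nabla F_{j+1}$. The two gradients differ by at most $2\Gamma_j$, so $\lambda$ is $\Gamma_j/\omega_j$-Lipschitz. Thus the smoothness constant of $F_j$ exceeds the larger of those of $f_j$ and $F_{j+1}$ by at most $2\Gamma_j^2/\omega_j$. All claims follow by backward induction.

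(b) In the first case $F_{i+1}\ge f_i+\omega_i$, so $f_i$ has weight zero. For the second, suppose piece $i$ is active. Then $F_k<F_{k+1}+\omega_k$ for $l\le k<i$. Also $F_i<f_i+\omega_i$ if $i\le J$, and $F_i=f_i$ if $i=J+1$. Hence $f_l\le F_l<f_i+\sum_{k=l}^J\omega_k$.

(c) Here $F_j$ has weight one in $F$. If $F_{j+1}$ has weight zero, then $f_{j+1}\le F_{j+1}\le f_j-\omega_j$, and the formula gives zero. Otherwise all the weight of $F_{j+1}$ lies on $f_{j+1}$, so $F_{j+1}=f_{j+1}$ at that point. ∎

### A.4 A periodic orbit of nearly minimal efficiency

The *greedy method* on $\mathbb R^d$ selects, every $T$ steps, the coordinate with the largest absolute partial derivative. It then takes $T$ gradient steps of size $h$ in that coordinate.

**Lemma A.2.** For every $c'>c(h,T)$ there are $\bar c\in(0,c')$, numbers $\mu,\Lambda>0$, an integer $p$, and a convex, Lipschitz, $(1-\mu)$-smooth function $\Psi$ on $\mathbb R^p$ with the following properties. The greedy iterates $y_t$ started at $y_0=0$ satisfy:

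1. At each refresh, the selected partial derivative is $-1$ and all others lie in $(-1,1)$. At every step, the selected partial derivative lies in $[-1,0)$.
2. $y_{t+pT}=y_t+\Lambda\mathbf 1$, and $\Psi(y+\Lambda\mathbf 1)=\Psi(y)-\bar c\,p\Lambda$ for all $y$.

**Proof.** *One coordinate.* Choose an admissible $a$ with $E(a)/\Lambda(a)<c'$ for which all the inequalities in Definition 3.1 are strict. This is possible by mixing a minimizer with the sequence $(1-h/2)^t$. Let $s_t=h\sum_{i<t}a_i$ and $\Lambda=s_T$.

Define a continuous, piecewise linear $\psi'$ with $\psi'(s_t)=-a_t$. On each $[s_t,s_{t+1}]$, give it slope $1-2\mu$ first and slope $\mu$ afterwards. This is possible for small $\mu$, because the required average slope lies in $(0,1)$. Extend $\psi'$ with slope $\mu$ to $[-1,\Lambda+1]$, and as a constant on either side.

As $\mu\to0$, the difference $\psi(0)-\psi(\Lambda)$ tends to $E(a)$. Fix $\mu$ so that $\bar c:=(\psi(0)-\psi(\Lambda))/\Lambda<c'$. Below, implied constants do not depend on $p$.

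*The orbit.* Number the coordinates $0,\dots,p-1$ and start at $y_0=(i\Lambda/p)_i$. We translate to the origin at the end. In period $k$, let coordinate $k\bmod p$ pass through the values $k\Lambda/p+s_t$, $0\le t\le T$. Then $y_{\tau+pT}=y_\tau+\Lambda\mathbf 1$.

Let $u(y)=y-(\bar y-\bar y_0)\mathbf 1$, where a bar denotes the mean of the coordinates. The linear part of $u$ is the orthogonal projection onto $\mathbf 1^\perp$. At time $\tau=kT+t$ with $0\le t<T$, the vector $u_\tau=u(y_\tau)$ has moving entry $s_t-s_t/p$. Its other entries are $(i\Lambda-s_t)/p$ for $1\le i<p$. All entries lie in $[0,\Lambda]$.

Set $\Psi_0(y)=\sum_i\psi(u(y)_i)-\bar c\,\mathbf 1^\top y$. Then

$$\partial_i\Psi_0=\psi'(u(y)_i)-\frac1p\sum_l\psi'(u(y)_l)-\bar c .$$

On the orbit, comparison with a Riemann sum shows that the average is $-\bar c+O(1/p)$. So the moving coordinate has partial derivative $-a_t+e_\tau$, with $e_\tau=O(1/p)$.

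At a refresh, the average is a left Riemann sum of the increasing function $\psi'$, so $e_\tau\ge0$. The other partial derivatives are then $\psi'(i\Lambda/p)+e_\tau$.

*Removing the errors.* Let $\delta=ha_{T-1}>0$ be the shortest step, and let $p\ge3$. For $0\le\tau<\tau'<pT$, some coordinate makes none or all of its $T$ steps between these times. If it makes none, another coordinate makes at least one. If it makes all, another misses at least one. So two entries of $y_{\tau'}-y_\tau$ differ by at least $\delta$, and $\|u_{\tau'}-u_\tau\|\ge\delta/\sqrt2$.

Let $w_\tau\perp\mathbf 1$ have entry $-e_\tau$ in the moving coordinate and $e_\tau/(p-1)$ elsewhere. Fix a smooth function $b$ with $b(0)=1$ that vanishes on $[1,\infty)$, and put

$$\Xi(u)=\sum_{\tau<pT}\langle w_\tau,u-u_\tau\rangle\, b\big(16\|u-u_\tau\|^2/\delta^2\big).$$

The summands have disjoint supports, so $\|\nabla^2\Xi\|=O(1/p)\le\mu$ for large $p$. These supports lie in $(-1,\Lambda+1)^p$, where $\sum_i\psi(u_i)$ is $\mu$-strongly convex. Thus $\Psi=\Psi_0+\Xi\circ u$ is convex, Lipschitz and $(1-\mu)$-smooth.

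On the orbit, the moving partial derivative of $\Psi$ is exactly $-a_t$. At a refresh, the others are $\psi'(i\Lambda/p)+e_\tau p/(p-1)$, which lie in $(-1,1)$ for large $p$. So the greedy method follows the orbit. The identity for $\Psi$ holds because $u(y+\Lambda\mathbf 1)=u(y)$. ∎

### A.5 Exactness of the exponent

**Proof of Theorem 4.1.** The hard instance runs the orbit in one block of variables after another, over geometrically growing distances. One extra coordinate $z$ leads straight to a minimizer, but it is selected only during short handovers between blocks.

*Parameters.* Choose $c'>c(h,T)$ with $\gamma':=c'/(2+c')<\gamma(h,T)+\epsilon$, and apply Lemma A.2. For $\chi>1$, put

$$q=\chi^{-1-c'},\qquad \sigma=\frac{\bar c}{1-q\chi}.$$

As $\chi\downarrow1$, we have $\sigma(\chi-1)\to\bar c/c'<1$. So we can fix $\chi$, and then $\beta\in[q,1)$, such that

$$\sigma<\beta/(\chi-1). \tag{7}$$

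Let $J$ be the least integer with $(\chi/q)^{J-1}\ge K$. Put

$$H=J^3,\quad S=J^4,\quad g_j=q^j,\quad v_j=S(q\chi)^j,\quad \omega_j=\theta^2Hg_j^2,$$

where $\theta\in[\frac12,1)$ is chosen later. All $O(\cdot)$ and $o(\cdot)$ terms refer to $J\to\infty$ and are uniform in $j$ and $\theta$. In particular, $Hg_j^2=o(v_j)$ and $\sum_{i\ge j}\omega_i=o(v_j)$.

*The function.* The variables are $z\in\mathbb R$ and $x^1,\dots,x^J\in\mathbb R^p$. With $\xi_i=\mathbf 1^\top x^i$, define

$$f_j=C_j-\theta g_jz+\beta g_j\Big(\sum_{i<j}\xi_i-\sum_{i>j}\xi_i\Big)+g_j^2\Psi(x^j/g_j).$$

The constants $C_j$ are fixed below. The pieces are convex and $(1-\mu)$-smooth, with $\|\nabla f_j\|^2=O(Jg_j^2)$. By Lemma A.1(a), their smoothed maximum $F$ is convex and $1$-smooth for large $J$.

*The intended trajectory.* It starts at $0$. Stage $j$ consists of a run followed, if $j<J$, by a handover.

In **run $j$**, only $x^j$ moves. It follows $g_jy_t$ for $N_jpT$ steps, where $N_j=\lceil S(\chi/q)^j/(p\Lambda)\rceil$. At the end,

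$$\xi_j=b_j:=g_jN_jp\Lambda\in[S\chi^j,\;S\chi^j+O(g_j)].$$

The value of $f_j$ decreases at each step, and by $\bar cg_jb_j$ in total.

In **handover $j$**, only $z$ moves. Let $\delta$ be the length of the last step of the orbit. Define

$$\lambda_0=\frac{q\beta\delta}{2H},\qquad \pi_t=1-(1-q)\min\{\lambda_t,1\},\qquad \lambda_{t+1}=\lambda_t+\frac{h(1-q)\pi_t}{2H}.$$

Step $t$ adds $h\theta g_j\pi_t$ to $z$. The handover ends at the first multiple $t_*$ of $T$ with $\lambda_{t_*}\ge1$. Since $\pi_t\ge q$, we have $t_*=O(H)$. The sequence $\lambda_t$ depends on neither $j$ nor $\theta$.

A handover step raises $f_{j+1}-f_j$ by $2\omega_j(\lambda_{t+1}-\lambda_t)$. So we can choose $C_{j+1}-C_j$ to make

$$f_{j+1}-f_j=\omega_j(2\lambda_t-1)\quad\text{throughout handover }j. \tag{8}$$

Let $V_j$ be the value of $f_j$ at the start of run $j$. Then

$$V_j-V_{j+1}=\bar cg_jb_j+O(Hg_j^2)=(\bar c+o(1))v_j .$$

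Fix the remaining additive constant by $V_J=\sigma v_J$. Summing gives $V_j=(\sigma+o(1))v_j$. For $j<J$, the value of $f_j$ decreases during stage $j$ and ends at $V_{j+1}-O(\omega_j)$. Hence

$$f_j\ge(\sigma q\chi-o(1))v_j\quad\text{throughout stage }j. \tag{9}$$

*Active pieces.* Fix $j<J$. We show that only pieces $j$ and $j+1$ can be active in stage $j$.

Let $i<j$. A step of length $\alpha$ in run $j$ lowers $f_j$ by at most $g_j\alpha$, by convexity. It lowers $f_i$ by exactly $\beta g_i\alpha\ge g_j\alpha$. A handover step also lowers $f_i$ more than $f_j$. So $f_j-f_i$ is nondecreasing in stage $j$. By (8), $f_j\ge f_{j-1}+\omega_{j-1}$ when the stage begins. Induction on $j$ gives $f_j\ge f_i+\omega_i$ throughout stage $j$, so piece $i$ is inactive.

Let $j+2\le i\le J$. Between any point of stage $j$ and the start of run $i$, the changes in the blocks can only raise $f_i$, and $z$ grows by $O(Hg_j)$. So in stage $j$,

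$$f_i\le V_i+O(Hg_j^2)\le(\sigma(q\chi)^2+o(1))v_j .$$

The last bound also holds for $f_{J+1}=0$. Since $q\chi<1$, inequality (9) and Lemma A.1(b) show that all these pieces are inactive.

Each step of run $j$ raises $f_{j+1}-f_j$. The last one raises it by at least $\beta g_{j+1}g_j\delta\ge2\omega_j\lambda_0$. By (8), $f_{j+1}-f_j\le-\omega_j$ at all points of the run except its endpoint. Lemma A.1(c) therefore gives $\nabla F=\nabla f_j$ at those points. In the handover it gives

$$\nabla F=(1-\lambda)\nabla f_j+\lambda\nabla f_{j+1},\qquad\lambda=\min\{\lambda_t,1\}.$$

*Selection.* At a refresh in run $j$, the intended partial derivative is $-g_j$. All others are strictly smaller in absolute value, by Lemma A.2 and because $\beta,\theta<1$.

At a refresh $t<t_*$ in a handover, $\lambda=\lambda_t\in(0,1)$ and $\partial_zF=-\theta g_j(1-\lambda+q\lambda)$. Blocks $j$ and $j+1$ both sit at refresh points of the orbit. So every other partial derivative has absolute value at most

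$$g_j\max\{1-\lambda+\beta q\lambda,\ \beta(1-\lambda)+q\lambda\}<g_j(1-\lambda+q\lambda).$$

Only finitely many values of $\lambda$ occur, and they do not depend on $\theta$. For $\theta$ close enough to $1$, the coordinate $z$ is therefore the unique choice. The gradient steps equal the prescribed steps, so the greedy method follows the intended trajectory through stage $J-1$.

*A nearby minimizer.* Let $x^*$ have $z=Z:=3S\chi/(\chi-1)$ and all blocks zero. Along the trajectory $z=O(H)$, so $\theta(Z-z)\ge S\chi/(\chi-1)$ for large $J$. Comparing $x^*$ with the start of run $j$ and using (7),

$$f_j(x^*)\le V_j-g_j\Big(\frac{S\chi}{\chi-1}+\beta\sum_{i<j}b_i\Big)\le\Big(\sigma-\frac\beta{\chi-1}+o(1)\Big)v_j\le-\omega_j .$$

Hence $F(x^*)=0=\min F$.

*Counting.* For large $J$, run $J-1$ alone has at least $K$ periods. By (9), the value of $F$ after $K$ periods is $\Omega(v_J)$. Since $q\chi=(\chi/q)^{-\gamma'}$, this is $\Omega(SK^{-\gamma'})$. Dividing by $Z^2$ gives $\Omega(K^{-\gamma'}/\log^4K)$, which exceeds $K^{-\gamma(h,T)-\epsilon}$ for large $K$.

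*Embedding.* Place $r$ copies of the $Jp+1$ variables on the diagonal of a square matrix. Let $\varphi$ be the sum of the $r$ copies of $F$. It is convex and $1$-smooth, and its gradient is diagonal.

At a refresh, the $r$ largest singular values come from the $r$ copies of the selected coordinate, with a strict gap to the rest. Both forms of GaLore therefore run the greedy method in each copy. The $r$ copies of $x^*$ form a minimizer of rank $r$ with $D^2=rZ^2$, and the loss is also multiplied by $r$. ∎

### A.6 The lower bound up to half rank

**Proof of Theorem 4.2.** We first take $m=2$ and $r=1$. Variables come in pairs, with one member in each row, and GaLore will alternate between the rows. A pair can move away from the minimizer during all $T$ steps of a period. It moves back only by a slow zigzag.

*The function.* Let $C=3\cdot10^4$ and $\varepsilon=C/\sqrt{hT}\le1/4$. Let $J=\lceil\log_4K\rceil+2$, and put

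$$g_j=\Big(\frac{1-\varepsilon}2\Big)^j,\quad b_j=S2^j,\quad v_j=g_jb_j,\quad N_j=\frac{\varepsilon b_j}{g_j},\quad\omega_j=\sqrt S\,g_j .$$

Here $S$ is large, depending only on $h$ and $T$. Terms $o(\cdot)$ refer to $S\to\infty$, uniformly in $j$ and $J$. Note that $g_j^2$ and $\sum_{i\ge j}\omega_i$ are $o(v_j)$.

Row $a\in\{1,2\}$ holds the variables $z^a,x_0^a,\dots,x_J^a$. Every variable has its own column, and the loss ignores all other entries. The two rows of the gradient are then orthogonal, so GaLore selects the row of larger norm.

Let $u=100(z^1+z^2)/(\varepsilon S)$ and $\pi_j=v_j(1+\varepsilon-\varepsilon2^{-j}u)$. For $1\le j\le J$, define

$$f_j=\pi_j+4g_j\big(M_{16g_j}(x_{j-1}^1,x_{j-1}^2)-b_{j-1}\big)+\frac{\varepsilon g_j}{100}\sum_{a=1}^2M_{g_j}(b_j-x_j^a,0).$$

Let $F$ be the smoothed maximum of these pieces, and set $\varphi=F+(z^1-z^2)^2/16$.

The pieces are convex and $\frac14$-smooth, with gradients of norm $O(g_j)$. By Lemma A.1(a), $\varphi$ is convex and $1$-smooth for large $S$. Also

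$$f_j(0)=(-1+1.02\,\varepsilon+o(1))v_j\le-\omega_j,$$

so $W^*=0$ is a minimizer, with value $0$.

Start with $x_0^1=x_0^2=b_0$, all other $x_i^a=0$, $u=5/2$, and $z^1-z^2=-800g_1$. This point has norm $O(S)$, independently of $K$.

*Epochs.* Epoch $j$ begins at the first refresh with $u\ge\frac54 2^j$. Its second part begins at the first refresh with $u\ge\frac32 2^j$. We claim, for $j<J$:

> The rows alternate, starting with row 1. In the first part of epoch $j$, only piece $j$ is active. In the second part, only pieces $j$ and $j+1$ can be active.

We use induction on time. Steps 1 and 2 locate the current iterate, using the claim at earlier times. Steps 3 and 4 then prove the claim at the current time.

*Step 1: the motion of $u$.* In a period of epoch $j$, let $a$ be the updated row and $a'$ the other row. Put $s=(z^a-z^{a'})/800$. Let $\bar g\in[g_j/4,g_j]$ be the average of the $g_i$ under the weights of the pieces. Then

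$$-\partial_{z^a}\varphi=100(\bar g-s),\qquad-\partial_{z^{a'}}\varphi=100(\bar g+s). \tag{10}$$

A step replaces $s$ by $(1-\frac h8)s+\frac h8\bar g$. Suppose the period starts with

$$-4g_j\le s\le-g_j/8, \tag{11}$$

as the first one does. Since $(1-h/8)^T\le1/34$, it ends with $s\in[g_j/8,g_j]$. Exchanging the rows restores (11), whether the next period belongs to epoch $j$ or $j+1$.

So $s$ increases by between $g_j/4$ and $5g_j$ per period. Equivalently, $2^{-j}u$ increases by between $2\cdot10^4/N_j$ and $4\cdot10^5/N_j$. Its variation within a period is $o(1)$. For large $S$, this has two consequences:

- Epoch $j$ has at most $10^{-4}N_j$ periods.
- In its first part, each row is updated for at least $2\cdot10^{-7}N_j$ periods.

*Step 2: the motion of the pairs.* Only piece $i$ pushes $x_i^a$ up, and only while $x_i^a<b_i+g_i$. Hence $x_i^a\le b_i+2g_i$ always. Only piece $i+1$ pushes it down.

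In the first part of epoch $i$, each update of row $a$ adds $h\varepsilon g_i/100$ to $x_i^a$, as long as $x_i^a\le b_i-g_i$. The available steps are enough to cover a distance of

$$2\cdot10^{-7}N_i\cdot hT\varepsilon g_i/100=1.8\,b_i .$$

So both members of the pair are at least $b_i-g_i$ when that part ends. For $i=0$ this holds from the start.

Piece $i$ pushes $x_{i-1}^a$ down only while $x_{i-1}^a>x_{i-1}^{a'}-16g_i$, and by at most $4g_i$ per step. Thus $\min_ax_{i-1}^a$ falls by at most $20g_i$ per period. This can happen only in the second part of epoch $i-1$ and in epoch $i$, which together have at most $2\cdot10^{-4}N_i$ periods. The total fall is at most $\varepsilon b_i/250$. In particular, all $x_i^a$ stay nonnegative.

Substituting these bounds into $f_i$ gives, for large $S$,

$$f_i\le\pi_i+\varepsilon v_i/40\quad\text{for all }i\le J, \tag{12}$$

$$f_i\ge\pi_i-\varepsilon v_i/40\quad\text{in epoch }i\text{ and in the second part of epoch }i-1. \tag{13}$$

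*Step 3: active pieces.* We have $\pi_{i+1}-\pi_i=\varepsilon(1+\varepsilon)v_i(2^{-i-1}u-1)$. Consequently,

$$\pi_i\le\pi_l-\varepsilon v_i/8\quad\text{if }i<l\text{ and }u\ge\tfrac98 2^l,$$

$$\pi_i\le\pi_l-\varepsilon v_l/8\quad\text{if }i>l\text{ and }u\le\tfrac74 2^l .$$

By Step 1, the first inequality applies with $l=j$ throughout epoch $j$. The second applies with $l=j$ in the first part and with $l=j+1$ in the second part. Together with (12), (13) and Lemma A.1(b), they show that every piece $i\le J$ excluded by the claim is inactive.

Moreover, $2^{-j}u\le\frac52+o(1)$, so (13) gives $f_j\ge v_j/2$. Hence the zero piece is inactive too.

*Step 4: selection.* At a refresh, let $a$ be the row that is due. By (10) and (11), the square of its $z$-derivative exceeds that of the other row by

$$4\cdot10^4\,\bar g|s|\ge1250g_j^2 .$$

The $x$-derivatives in either row have total squared norm at most $17g_j^2$. So row $a$ is the unique choice. This completes the induction.

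*Counting and embedding.* For large $S$, epoch $j$ has at least $4\cdot10^{-7}N_j\ge4^j$ periods. After $K$ periods the iterate is therefore in an epoch $j<J$. Since $1-\varepsilon\ge4^{-\varepsilon}$,

$$\Delta_K\ge\tfrac12S(1-\varepsilon)^J\ge\tfrac12S(1-\varepsilon)^3K^{-\varepsilon}.$$

For general $r\le m/2$, sum $r$ copies of this loss on disjoint rows and columns, and pad with unused entries. The top $r$ left singular directions span the selected rows of the $r$ copies, with a strict gap to the rest. The loss is multiplied by $r$. The starting matrix has rank at most $2r$, so $D^2\le2\|W_0\|_F^2=O(rS^2)$. Since $S$ depends only on $h$ and $T$, the theorem follows. ∎
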